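# Size of the M-test for an intercept under irregular errors – an exact condition and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-type M-test for a regression intercept is computed without estimating the derivative $\gamma$ of the mean score $\mu(t)=E\psi(e+t)$ at zero, yet its theory assumes $0<\gamma<\infty$. This paper determines what the test actually needs, for a bounded monotone odd score, a bounded regressor and i.i.d. continuous symmetric errors. The unrestricted test (UT) has its nominal asymptotic size in every design if and only if $\mu$ is regularly varying at zero with index one. Correct size at a single level below $1/2$, in the single design $c_i=i/n$, already forces this condition. For positive regressors, the largest asymptotic size over error laws with score variance bounded away from zero is found exactly. If moreover the errors are unimodal and the score is concave on $(0,\infty)$, it equals $1-\Phi(r\tau_\alpha)$, where $\tau_\alpha$ is the normal critical value and $-r$ is the usual correlation between the UT and the pre-test on the slope. In that case a one-sided pre-test removes the whole excess when the suspected slope is correct. An averaged form of the UT has the nominal asymptotic size uniformly over the same error laws, and loses no local power in the regular case.

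## 1 Introduction

A test on one regression coefficient is often carried out after a preliminary test on another. Saleh and Sen (1982) studied this two-stage procedure for rank statistics, and Yunus and Khan (2007) for the score-type M-statistics of Sen (1982). A stated attraction of these M-statistics is that they require no estimate of the functional $\gamma$, which for the sign score is twice the error density at zero. The Lagrange multiplier test of Koenker and Bassett (1982) and the rank-score tests of Gutenbrunner et al. (1993) have the same attraction. Although $\gamma$ appears neither in these statistics nor in their null limits, the derivations assume that it is finite and positive. One may ask whether the assumption is needed at all.

For estimators the irregular case is well studied. Smirnov (1952) found the domains of attraction of sample quantiles, and Jurečková (1983) treated M-estimators of location. The closest work is that of Knight (1998) and Rogers (2001). They derive the limit laws of $L_1$ regression estimators when the suitably rescaled error distribution converges near zero. To our knowledge, neither a necessary and sufficient condition for the validity of the score-type test nor its largest size has been given. The latter is a question of uniform robustness in the sense of Lehmann and Loh (1990).

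Consider the model
$$X_i=\theta+\beta c_i+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
with known constants $c_i$ and i.i.d. continuous symmetric errors. Three one-sided tests of $\theta=0$ are compared by Yunus and Khan (2007).

- *The unrestricted test* (UT) estimates $\beta$.
- *The restricted test* (RT) takes $\beta=0$.
- *The pre-test test* (PTT) uses the UT if a pre-test (PT) rejects $\beta=0$, and the RT otherwise.

Their null limits for the PT and the UT are obtained by parallel arguments. Without regularity conditions the two behave quite differently. Estimating the intercept shifts all residuals equally, so any nonlinearity of the mean score cancels. Estimating the slope shifts them unequally, and the nonlinearity remains.

The objective of this paper is to describe this effect exactly for bounded scores and regressors. The RT and PT keep their asymptotic sizes under every error law of the model, whereas the UT is never asymptotically conservative (Result (i)). The UT is valid in all designs precisely when the mean score is regularly varying with index one. A single positive design detects every violation if a certain Mellin transform has no zeros, and for the sign score only then (Result (ii)). For positive designs, and score variance bounded away from zero, we find the largest size of the UT (Result (iii)). With unimodal errors and a concave score we also find that of the PTT at the suspected slope (Result (iv)). Result (v) repairs the UT.

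Some of the ideas are borrowed. For the sign score, the sufficiency of regular variation is essentially contained in Knight (1998). The necessity is a converse theorem of Mercerian type (cf. Bingham et al., 1987, Chapter 5; Bingham and Inoue, 1999), and we use the compactness and Wiener arguments of that theory. The repair solves perturbed estimating equations, as do Parzen et al. (1994). Exact tests of a different kind are available by sign changes of blocks of observations (cf. Hartigan, 1970).

Sections 2 and 3 give the assumptions and the tests. Section 4 derives the null distributions for arbitrary error laws. The exact condition is obtained in Section 5, and the largest sizes and the repair in Section 6. An example and concluding remarks follow.

## 2 The M-estimation

The following assumptions hold throughout.

**(A1)** The score $\psi$ is nondecreasing, odd and positive on $(0,\infty)$, with $\sup\psi=1$. No scale parameter is estimated.

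**(A2)** The errors are i.i.d. with a continuous distribution function $F$, symmetric about 0.

**(A3)** The $c_i$, which may depend on $n$, are uniformly bounded. Their empirical law $G_n$ converges weakly to a nondegenerate law $G$, and $G_n\{0\}\to G\{0\}$.

A design is called *positive* if $0<c_i\le c_+$ for all $i$ and $n$, where $c_+$ is the right end of the support of $G$. Then $G\{0\}=0$. Write
$$\bar c=\int c\,dG,\quad m_2=\int c^2dG,\quad C^{\star2}=m_2-\bar c^2,\quad r=\bar c/\sqrt{m_2},\quad k=\bar c/m_2 .$$
Let
$$\mu(t)=E\psi(e_1+t),\qquad \sigma_0^2=E\psi^2(e_1)>0 .$$
The function $\mu$ is continuous, odd and nondecreasing, with $\mu(\infty)=1$. The usual conditions give $\mu'(0)=\gamma\in(0,\infty)$, which is not assumed here. The increment $\psi(e_1+t)-\psi(e_1)$ has the sign of $t$ and modulus at most 2, so
$$E\{\psi(e_1+t)-\psi(e_1)\}^2\le 2|\mu(t)|.\tag{2.1}$$

For a fixed $\delta\in(0,1)$, let $\mathcal F_\delta$ be the class of laws in (A2) with $\sigma_0\ge\delta$, and let $\mathcal U_\delta$ be its unimodal members. For the sign score, $\sigma_0=1$ and $\mu(t)=P(|e_1|\le t)$ for $t\geq0$.

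Define
$$M_{n1}(a,b)=\sum\psi(X_i-a-bc_i),\qquad M_{n2}(a,b)=\sum c_i\psi(X_i-a-bc_i).$$
The function $M_{n2}(0,\cdot)$ is nonincreasing. For $|u|<n^{-1/2}\sum|c_i|$ put
$$\tilde\beta_u=\tfrac12\left[\sup\{b:M_{n2}(0,b)>u\sqrt n\}+\inf\{b:M_{n2}(0,b)<u\sqrt n\}\right].$$
The constrained M-estimator of the slope is $\tilde\beta=\tilde\beta_0$. The constrained estimator $\tilde\theta$ is defined in the same way from the zero crossing of $M_{n1}(\cdot,0)$.

## 3 The UT, RT and PTT

Let $S_n^{(1)},S_n^{(2)},S_n^{(3)}$ be the root mean squares of $\psi(X_i-\tilde\beta c_i)$, $\psi(X_i)$ and $\psi(X_i-\tilde\theta)$. Put $C_n^{(1)}=n-(\sum c_i)^2/\sum c_i^2$ and $C_n^{\star2}=\sum c_i^2-(\sum c_i)^2/n$. The standardized statistics are
$$Z_n^{UT}=\frac{M_{n1}(0,\tilde\beta)}{S_n^{(1)}\sqrt{C_n^{(1)}}},\qquad Z_n^{RT}=\frac{M_{n1}(0,0)}{S_n^{(2)}\sqrt n},\qquad Z_n^{PT}=\frac{M_{n2}(\tilde\theta,0)}{S_n^{(3)}C_n^\star}.$$
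Fix levels $\alpha_1,\alpha_2,\alpha_3\in(0,1/2)$ and let $\Phi(\tau_\alpha)=1-\alpha$. The UT, RT and PT reject when their statistics exceed $\tau_{\alpha_1}$, $\tau_{\alpha_2}$ and $\tau_{\alpha_3}$ respectively. The PTT rejects on
$$\{Z_n^{PT}\le\tau_{\alpha_3},\,Z_n^{RT}>\tau_{\alpha_2}\}\cup\{Z_n^{PT}>\tau_{\alpha_3},\,Z_n^{UT}>\tau_{\alpha_1}\}.$$

By equivariance, the law of $Z_n^{UT}$ does not depend on $\beta$, and that of $Z_n^{PT}$ does not depend on $\theta$. Let $\alpha_n^{UT}(F)$ be the rejection probability of the UT at $\theta=0$, and $\alpha_n^{PTT}(F)$ that of the PTT at $\theta=\beta=0$. Let $d(q_1,q_2;\rho)$ be the probability that two standard normal variables with correlation $\rho$ exceed $q_1$ and $q_2$.

## 4 Asymptotic distribution of $Z_n^{UT}$, $Z_n^{RT}$ and $Z_n^{PT}$

In this section $\theta=\beta=0$, and $F=F_n\in\mathcal F_\delta$ may change arbitrarily with $n$. Write
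$$\zeta_0=n^{-1/2}\sum\psi(e_i),\qquad \zeta_1=n^{-1/2}\sum c_i\psi(e_i).$$

### 4.1 The drift caused by estimating the slope

Put
$$A_n(b)=n^{-1/2}\sum\mu(bc_i),\quad B_n(b)=n^{-1/2}\sum c_i\mu(bc_i),\quad L_n(b)=n^{-1/2}\sum\operatorname{sgn}(c_i)\mu(bc_i).$$
These functions are continuous and odd, and every summand of $B_n$ and $L_n$ is nondecreasing in $b$. Thus $B_n(b)=B_n(b')$ implies $\mu(bc_i)=\mu(b'c_i)$ for all $i$. Hence there are odd functions $h_n$ and $l_n$, defined at least for $|x|<n^{-1/2}\sum|c_i|$, such that
$$A_n=h_n(B_n),\qquad L_n=l_n(B_n).$$
The function $l_n$ is nondecreasing. Since $|c_i|$ and $|\mu(bc_i)|$ are similarly ordered, Chebyshev's sum inequality gives $|B_n|\ge(n^{-1}\sum|c_i|)|L_n|$. So, for large $n$ and a constant $D$ depending only on the design,
$$|h_n(x)-h_n(x')|\le|l_n(x)-l_n(x')|,\qquad |l_n(x)|\le D|x|.\tag{4.1}$$

Take any $c'>0$ with $G\{|c|>c'\}>0$. For some $p>0$ and all large $n$, at least $pn$ of the $|c_i|$ exceed $c'$. Therefore
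$$\sqrt n\,\mu(bc')\le B_n(b)/(pc'),\qquad b\ge0.\tag{4.2}$$

Let $0<\epsilon<c'$. The terms with $|c_i|\ge\epsilon$ contribute at most $|x-x'|/\epsilon$ to $|l_n(x)-l_n(x')|$. By (4.2), the others contribute at most $G_n\{0<|c|<\epsilon\}(|x|+|x'|)/(pc')$. By (A3), for each $\eta>0$ there is thus a constant $D_\eta$ such that, for all large $n$,
$$|l_n(x)-l_n(x')|\le D_\eta|x-x'|+\eta(|x|+|x'|).\tag{4.3}$$

So the $h_n$ are locally bounded and asymptotically equicontinuous. Every subsequence has a further subsequence along which $\sigma_0\to\sigma\ge\delta$ and $h_n\to h$ locally uniformly, with $h$ continuous and odd. We call such a subsequence *convergent*.

### 4.2 An expansion free of regularity conditions

Let $0\le u_n=o(n^{1/4})$ and $R_n=u_n+\log n$. For large $n$, the set $\{b:|B_n(b)|\le R_n\}$ is an interval $I_n=[-b^*,b^*]$. For weights $|w_i|\le1$ put
$$\Delta_i(b)=\psi(e_i)-\psi(e_i-bc_i),\qquad V_w(b)=n^{-1/2}\sum w_i\{\Delta_i(b)-\mu(bc_i)\}.$$
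By (2.1) and (4.1), $V_w(b)$ has mean zero and variance at most $2DR_nn^{-1/2}$ on $I_n$.

Cut $I_n$ at points $b_j$ into $J=\lceil n^{1/4}\rceil$ intervals, on each of which $L_n$ increases by at most $2DR_n/J$. Since $JR_nn^{-1/2}\to0$, the variance bound gives $\max_j|V_w(b_j)|=o_p(1)$. This holds in particular for the weights $s_i=\operatorname{sgn}(c_i)$. Each $s_i\Delta_i$ is nondecreasing, so for $b_j\le b\le b_{j+1}$,
$$|V_w(b)-V_w(b_j)|\le V_s(b_{j+1})-V_s(b_j)+4DR_n/J .$$
Moreover, $n^{-1}\sum\{|\Delta_i(b^*)|+|\Delta_i(-b^*)|\}$ has mean at most $2DR_nn^{-1/2}$. Hence, for any bounded weights,
$$\sup_{b\in I_n}|V_w(b)|=o_p(1),\qquad \sup_{b\in I_n}n^{-1}\sum|\Delta_i(b)|=o_p(1).\tag{4.4}$$

Taking $w_i=c_i$ gives $n^{-1/2}M_{n2}(0,b)=\zeta_1-B_n(b)+o_p(1)$ uniformly on $I_n$. Fix $\epsilon>0$. With probability tending to one, simultaneously for $|u|\le u_n$, the function $M_{n2}(0,b)-u\sqrt n$ is positive where $B_n(b)=\zeta_1-u-\epsilon$ and negative where $B_n(b)=\zeta_1-u+\epsilon$. The point $\tilde\beta_u$ lies between these values of $b$. Thus
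$$\epsilon_n:=\sup_{|u|\le u_n}|B_n(\tilde\beta_u)-(\zeta_1-u)|=o_p(1).\tag{4.5}$$
Taking $w_i=1$ now gives, uniformly in $|u|\le u_n$,
$$T_n(u):=n^{-1/2}M_{n1}(0,\tilde\beta_u)=\zeta_0-h_n\big(B_n(\tilde\beta_u)\big)+o_p(1).\tag{4.6}$$

The same argument applies with the shifts $bc_i$ replaced by a common shift $a$, in which case $B_n=L_n=\sqrt n\mu$. It gives $\sqrt n\mu(\tilde\theta)=\zeta_0+o_p(1)$, and then
$$n^{-1/2}M_{n2}(\tilde\theta,0)=\zeta_1-\bar c\,\zeta_0+o_p(1).$$
The second part of (4.4) and the law of large numbers give $S_n^{(j)}-\sigma_0=o_p(1)$ for $j=1,2,3$.

### 4.3 The joint limit

Along a convergent subsequence, Lindeberg's theorem gives $(\zeta_0,\zeta_1)\Rightarrow(N_0,N_1)$. The limit is centred normal, with variances $\sigma^2$ and $\sigma^2m_2$ and covariance $\sigma^2\bar c$. Since $C_n^{(1)}/n\to1-r^2$, we obtain
$$(Z_n^{UT},Z_n^{RT},Z_n^{PT})\Rightarrow\left(\frac{N_0-h(N_1)}{\sigma\sqrt{1-r^2}},\ \frac{N_0}{\sigma},\ \frac{N_1-\bar cN_0}{\sigma C^\star}\right).\tag{4.7}$$
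The last two components are independent standard normal variables.

The variable $N_0-kN_1$ is independent of $N_1$ and has variance $\sigma^2(1-r^2)$. As $h$ is odd, it follows that
$$\alpha_n^{UT}\to E\,\Psi\!\left(\frac{|h(N_1)-kN_1|}{\sigma\sqrt{1-r^2}}\right),\qquad \Psi(y)=1-\frac{\Phi(\tau_{\alpha_1}+y)+\Phi(\tau_{\alpha_1}-y)}2.\tag{4.8}$$
Here $\Psi(0)=\alpha_1$, and $\Psi$ is strictly increasing on $[0,\infty)$ because $\tau_{\alpha_1}>0$. If $h(x)=yx$ is linear, the limit in (4.8) equals
$$1-\Phi\big(\tau_{\alpha_1}/v(y)\big),\qquad v^2(y)=\frac{\int(1-yc)^2dG}{1-r^2}=1+\frac{m_2(y-k)^2}{1-r^2}.\tag{4.9}$$
Since every subsequence contains a convergent one, we have proved the following.

***Result* (i).** *Under (A1)–(A3), for every sequence $F_n\in\mathcal F_\delta$, the sizes of the RT (when $\beta=0$) and of the PT tend to $\alpha_2$ and $\alpha_3$. For the UT, $\liminf\alpha_n^{UT}(F_n)\ge\alpha_1$. Further, $\alpha_n^{UT}(F_n)\to\alpha_1$ if and only if $h_n(x)\to kx$ locally uniformly.*

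## 5 Asymptotic properties for a fixed error law

Now $F$ is fixed. The condition on the errors is regular variation with index one:
$$\mu(t)>0\quad\text{and}\quad\lim_{s\downarrow0}\mu(st)/\mu(s)=t\qquad\text{for all }t>0.\tag{R}$$
For a positive design we shall also use the condition
$$\int c^{1+i\omega}(1-kc)\,dG(c)\ne0\qquad\text{for all real }\omega\ne0.\tag{W}$$
The design $c_i=(i/n)^q$ satisfies (W) for every $q>0$, because in that case
$$\int c^z(1-kc)\,dG=\frac{q^2(1-z)}{(q+1)(qz+1)(qz+q+1)} .$$

### 5.1 Sufficiency of (R)

Assume (R), and choose $a_n$ with $\mu(a_n)=\sigma_0n^{-1/2}$. Then $a_n\to0$. By monotonicity, $\sqrt n\mu(a_nt)\to\sigma_0t$ locally uniformly. By (2.1), for $j=0,1$ and fixed $s,t$,
$$n^{-1/2}\sum c_i^j\,\psi\big(e_i+a_n(s+tc_i)\big)=\zeta_j+\sigma_0\,n^{-1}\sum c_i^j(s+tc_i)+o_p(1).\tag{5.1}$$
The same holds separately for the terms with $c_i\ge0$ and those with $c_i<0$. Each such part is monotone in $s$ and in $t$, so (5.1) is uniform on bounded sets.

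Let $(\theta,\beta)=a_n(\lambda_1,\lambda_2)$. Locating the zero crossings in (5.1) gives
$$\frac{\tilde\beta}{a_n}=\lambda_2+\frac{\zeta_1/\sigma_0+\lambda_1\bar c}{m_2}+o_p(1),\qquad \frac{\tilde\theta}{a_n}=\lambda_1+\lambda_2\bar c+\frac{\zeta_0}{\sigma_0}+o_p(1).$$
All residuals differ from the errors by $O_p(a_n)$, uniformly in $i$, so $S_n^{(j)}\to\sigma_0$ in probability. Substitute the estimators into (5.1). The three statistics then have the limit (4.7) with $h(x)=kx$, shifted by $(\lambda_1\sqrt{1-r^2},\ \lambda_1+\lambda_2\bar c,\ \lambda_2C^\star)$. The correlation of the first and third components is $-r$. The limiting power functions are therefore
$$\begin{aligned}
\Pi^{UT}&=1-\Phi\big(\tau_{\alpha_1}-\lambda_1\sqrt{1-r^2}\big),\qquad \Pi^{RT}=1-\Phi(\tau_{\alpha_2}-\lambda_1-\lambda_2\bar c),\\
\Pi^{PTT}&=\Phi(\tau_{\alpha_3}-\lambda_2C^\star)\,\Pi^{RT}+d\big(\tau_{\alpha_3}-\lambda_2C^\star,\ \tau_{\alpha_1}-\lambda_1\sqrt{1-r^2};\,-r\big).
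\end{aligned}\tag{5.2}$$
These are the formulas of Yunus and Khan (2007), with $a_n$ in the role of $\sigma_0/(\gamma\sqrt n)$.

### 5.2 Necessity of (R)

Suppose that $\alpha_n^{UT}(F)\to\alpha_1$ in one positive design satisfying (W). By Result (i),
$$A_n(b_n)-kB_n(b_n)\to0\quad\text{whenever }B_n(b_n)\text{ is bounded}.\tag{5.3}$$

*Step 1: the mean score cannot grow too fast.* Since $G$ is nondegenerate, $1/k<c_+$. Fix $1/k<c'<c''<c_+$ and put $\rho=c''/c'$. For $b>0$ write $f(c)=\sqrt n\mu(bc)$. Splitting the integrals at $c'$ gives
$$kB_n(b)-A_n(b)\ge(kc'-1)\int_{c>c'}f\,dG_n-f(c'),\qquad B_n(b)\le c'f(c')+c_+\int_{c>c'}f\,dG_n .$$
By (4.2) applied with $c''$, the value $f(c')$ is at most a constant times $B_n(b/\rho)$. Hence, for a constant $D_1$ and all large $n$,
$$B_n(b)\le D_1B_n(b/\rho)+D_1|A_n(b)-kB_n(b)|.\tag{5.4}$$

Suppose that $b_n>0$ and $B_n(b_n)\le R$, but $B_n(\rho b_n)>D_1R+1$ infinitely often. By continuity there is then a $b\le\rho b_n$ with $B_n(b)=D_1R+1$. At these points (5.4) contradicts (5.3). By iteration, if $B_n(b_n)$ is bounded then so is $B_n(tb_n)$ for every $t>0$.

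*Step 2: a limiting integral equation.* Choose $b_n>0$ with $B_n(b_n)=1$, and put $\Lambda_n(t)=\sqrt n\mu(b_nt)$. By Step 1 and (4.2), $\Lambda_n(t)$ is bounded for each $t>0$. By Helly's theorem, every subsequence has a further one along which $\Lambda_n$ converges pointwise to a finite nondecreasing $\Lambda\ge0$.

For all but countably many $t$, the function $c\mapsto\Lambda(tc)$ is continuous $G$-almost everywhere. For these $t$, monotonicity and $G_n\Rightarrow G$ allow us to pass to the limit in (5.3) at the points $tb_n$. This gives
$$\int(1-kc)\Lambda(tc)\,dG(c)=0\qquad\text{for almost all }t>0.\tag{5.5}$$

*Step 3: solution of the equation.* Let
$$w(s)=\int_{(0,s]}c(1-kc)\,dG(c).$$
The integrand changes sign once, at $1/k$, and its total integral is zero. Thus $0\le w(s)\le s$, with $w>0$ on $[1/k,c_+)$ and $w=0$ on $[c_+,\infty)$. By Fubini's theorem,
$$W(t):=\int_0^\infty\frac{\Lambda(ts)}{ts}\,w(s)\frac{ds}s=\int c(1-kc)\left\{\int_{tc}^{tc_+}\frac{\Lambda(y)}{y^2}\,dy\right\}dG(c).$$
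The integrals converge absolutely, since the one in braces is at most $\Lambda(tc_+)/(tc)$. Using $\int c(1-kc)\,dG=0$ and (5.5),
$$W(t_2)-W(t_1)=-\int_{t_1}^{t_2}t^{-2}\int(1-kc)\Lambda(tc)\,dG(c)\,dt=0 .$$
So $W$ is a constant $W_0$. Because $w\geq 0$,
$$W_0\ge t^{-1}\Lambda(tc')\int_{c'}^{c''}w(s)s^{-2}ds,$$
and hence $\Lambda(t)/t$ is bounded.

Put $\ell=W_0/\int w(s)s^{-1}ds$. The bounded function $\Lambda(t)/t-\ell$ is orthogonal, with respect to $ds/s$, to every dilate of $w$. The Mellin transform of $w$ is positive at $\omega=0$, and for $\omega\ne0$ it equals
$$\int_0^\infty w(s)s^{i\omega}\frac{ds}s=-\frac1{i\omega}\int c^{1+i\omega}(1-kc)\,dG(c).$$
This is nonzero by (W). Wiener's theorem states that the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1(\mathbb R)$ (Rudin, 1991, Theorem 9.5). Applied in the variable $\log s$, it gives $\Lambda(t)=\ell t$ almost everywhere, and so everywhere by monotonicity.

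The normalization $B_n(b_n)=1$ gives $\ell=1/m_2$. The limit does not depend on the subsequence, so
$$\sqrt n\,\mu(b_nt)\to t/m_2\quad\text{locally uniformly in }t\ge0.\tag{5.6}$$

*Step 4: regular variation.* Since $\mu(b_nt)\to0$ for every $t$ and $\mu(\infty)=1$, we have $b_n\to0$. As $\mu(b_n)>0$ for large $n$, the function $\mu$ is positive on $(0,\infty)$. Next, $\mu(b_{n+1})/\mu(tb_n)\to1/t$ for every $t>0$, which by monotonicity forces $b_{n+1}/b_n\to1$.

For small $s$, let $n$ be the largest index with $b_n\ge s$. Then $n\to\infty$ and $s/b_n\to1$ as $s\downarrow0$. Hence (5.6) gives $\mu(st)/\mu(s)\to t$, which is (R).

### 5.3 The role of (W)

Suppose that the integral in (W) vanishes at some $\omega\ne0$. Take the sign score and a law with
$$\mu(t)=t\{1+\epsilon\cos(\omega\log t)\}\quad\text{for small }t>0,\qquad \epsilon=1/(2+2|\omega|).$$
Here $1/2\le\mu'\le3/2$, so such a law exists, and it violates (R).

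For small $b>0$ we have $\int(1-kc)\mu(bc)\,dG=0$. The functions $c\mapsto(1-kc)\mu(bc)/b$ are uniformly bounded and uniformly Lipschitz on $[0,c_+]$. Their $G_n$-integrals therefore tend to zero uniformly in small $b$. If $B_n(b_n)$ is bounded, then $b_n=O(n^{-1/2})$, and (5.3) follows. By Result (i), the UT has its nominal size. Collecting Sections 5.1–5.3 gives the main result.

***Result* (ii).** *Let $\psi$ and $F$ satisfy (A1) and (A2), and fix $\alpha_1\in(0,1/2)$. The following statements are equivalent.*

*(a) Condition (R) holds.*

*(b) $\alpha_n^{UT}(F)\to\alpha_1$ in every design satisfying (A3).*

*(c) $\alpha_n^{UT}(F)\to\alpha_1$ in one positive design satisfying (A3) and (W), such as $c_i=i/n$.*

*When they hold, the power functions at $(\theta,\beta)=a_n(\lambda_1,\lambda_2)$ converge to (5.2). For the sign score, every positive design that violates (W) admits a law which violates (R) and for which $\alpha_n^{UT}\to\alpha_1$.*

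## 6 Asymptotic comparison

This section compares the largest sizes of the tests over classes of error laws.

### 6.1 The unrestricted test

Let the design be positive. For $b\ge0$ we have $(n^{-1}\sum c_i)A_n(b)\le B_n(b)\le c_+A_n(b)$. So every limit $h$ satisfies
$$x/c_+\le h(x)\le x/\bar c,\qquad x\ge0.\tag{6.1}$$

Suppose in addition that $\psi$ is concave on $(0,\infty)$ and $F$ is unimodal. By Khintchine's theorem, $F$ is a mixture of uniform laws on intervals $[-a,a]$. For such a uniform law, $2a\mu'(t)=\psi(t+a)-\psi(t-a)$ almost everywhere, and this is nonincreasing in $t>0$. Thus $\mu$ is concave on $[0,\infty)$ and $\mu(t)/t$ is nonincreasing. Chebyshev's sum inequality with weights $c_i$ now gives $(\sum c_i)B_n(b)\le(\sum c_i^2)A_n(b)$. Hence
$$kx\le h(x)\le x/\bar c,\qquad x\ge0.\tag{6.2}$$

Since $\Psi$ in (4.8) is increasing, the limiting size is at most the value (4.9) for whichever bounding line is farther from $kx$. Note that $v(1/\bar c)=1/r$.

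To attain these bounds, let $F_\kappa$, $\kappa>0$, be the symmetric law with $P(|e|\le t)=t^\kappa$ on $[0,1]$. It is unimodal for $\kappa\le1$. If $e$ has this law, then as $s\to\infty$,
$$E\psi\{s(e+t)\}\to\operatorname{sgn}(t)\min(|t|,1)^\kappa .$$
The convergence is uniform in $t$, by monotonicity. Choose $s_n\to\infty$ so that the error is $o(n^{-1/2})$, and let $F_n$ be the law of $s_ne$. Then $\sigma_0\to1$. For the sign score, $s_n=1$ serves equally well.

Evaluate $A_n$ and $B_n$ at $b=s_n(y/\sqrt n)^{1/\kappa}$ with $y>0$. This shows, for any design satisfying (A3), that
$$h_n(x)\to k_\kappa x,\qquad k_\kappa=\frac{\int\operatorname{sgn}(c)|c|^\kappa\,dG}{\int|c|^{\kappa+1}dG}.\tag{6.3}$$
In a positive design, $k_\kappa\to1/\bar c$ as $\kappa\downarrow0$, and $k_\kappa\to1/c_+$ as $\kappa\to\infty$. Thus the upper bounds are sharp.

***Result* (iii).** *Under (A1)–(A3), in a positive design,*
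$$\lim_{n\to\infty}\sup_{F\in\mathcal F_\delta}\alpha_n^{UT}(F)=1-\Phi\!\left(\frac{\tau_{\alpha_1}}{\max\{1/r,\ v(1/c_+)\}}\right).$$
*If $\psi$ is concave on $(0,\infty)$, then*
$$\lim_{n\to\infty}\sup_{F\in\mathcal U_\delta}\alpha_n^{UT}(F)=1-\Phi(r\tau_{\alpha_1}).$$
*For the sign score, both values are also the suprema of the limiting sizes under the fixed laws $F_\kappa$ in the respective classes.*

### 6.2 The pre-test test

At the unimodal extreme $h(x)=x/\bar c$, the first component of (4.7) is $-1/r$ times the third. The UT has then become a test for a negative slope, and a one-sided pre-test discards exactly those samples.

To extend this to all unimodal laws, assume (6.2). Consider the limiting event that the PT rejects. On it, $N_1-\bar cN_0>0$.

- If $N_1<0$, then $N_0-h(N_1)\le N_0-N_1/\bar c<0$, so the UT does not reject.
- If $N_1\ge0$, then $N_0-h(N_1)\le N_0-kN_1$, so the UT rejects only if it would reject with $h(x)=kx$.

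The limiting probability that both tests reject is therefore at most $d(\tau_{\alpha_3},\tau_{\alpha_1};-r)$. Equality holds for the laws in (6.3) with $\kappa=1$. By (4.7), the other branch of the PTT always contributes $\alpha_2(1-\alpha_3)$.

***Result* (iv).** *Under (A1)–(A3), in a positive design and with $\psi$ concave on $(0,\infty)$, the size of the PTT at the suspected slope $\beta=0$ satisfies*
$$\lim_{n\to\infty}\sup_{F\in\mathcal U_\delta}\alpha_n^{PTT}(F)=\alpha_2(1-\alpha_3)+d(\tau_{\alpha_3},\tau_{\alpha_1};-r).$$

This is the value for regular errors. When $\alpha_1=\alpha_2=\alpha$ it is less than $\alpha$, because $r>0$ gives $d(\tau_{\alpha_3},\tau_\alpha;-r)<\alpha_3\alpha$.

### 6.3 An averaged unrestricted test

Return to a general design. Let $u_n\to\infty$ with $u_n=o(n^{1/4})$. With $T_n(u)=n^{-1/2}M_{n1}(0,\tilde\beta_u)$, define
$$\bar T_n=\frac1{2u_n}\int_{-u_n}^{u_n}T_n(u)\,du,\qquad \hat k_n=\frac{T_n(u_n)-T_n(-u_n)}{2u_n},\qquad Z_n^{*}=\frac{\bar T_n}{S_n^{(1)}\{n^{-1}\sum(1-\hat k_nc_i)^2\}^{1/2}} .$$
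The law of $Z_n^*$ does not depend on $\beta$. Take $\theta=\beta=0$ and any $F_n\in\mathcal F_\delta$. By (4.1), (4.5) and (4.6), uniformly in $|u|\le u_n$,
$$|T_n(u)-\zeta_0+h_n(\zeta_1-u)|\le l_n(\zeta_1-u+\epsilon_n)-l_n(\zeta_1-u-\epsilon_n)+o_p(1).$$
On integration over $u$, the difference on the right leaves two integrals of $l_n$ over intervals of length $2\epsilon_n$. Its average is thus at most $2D\epsilon_n(u_n+|\zeta_1|+\epsilon_n)/u_n=o_p(1)$.

Put $k_n=h_n(u_n)/u_n$, so that $|k_n|\le D$. By (4.1) and (4.3), $h_n(u_n+y)/u_n-k_n\to0$ uniformly for bounded $y$. Since $h_n$ is odd,
$$\bar T_n=\zeta_0-\frac1{2u_n}\int_{u_n-\zeta_1}^{u_n+\zeta_1}h_n(y)\,dy+o_p(1)=\zeta_0-k_n\zeta_1+o_p(1).$$
Likewise, (4.5) and (4.6) at $u=\pm u_n$ give $\hat k_n=k_n+o_p(1)$. As $\int(1-yc)^2dG\ge1-r^2>0$ for all $y$, it follows that $Z_n^*\Rightarrow N(0,1)$.

Now let $F$ be fixed and satisfy (R), and choose $b_n$ with $B_n(b_n)=u_n$. By (4.2), $b_n\to0$. Then $\mu(b_nc)/\mu(b_n)\to c$ uniformly on bounded sets, so $k_n=A_n(b_n)/B_n(b_n)\to k$. Comparison with Section 5.1 gives $Z_n^*-Z_n^{UT}=o_p(1)$. This persists under contiguous alternatives.

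***Result* (v).** *Under (A1)–(A3), with $u_n\to\infty$ and $u_n=o(n^{1/4})$, the size of the test that rejects when $Z_n^*>\tau_{\alpha_1}$ tends to $\alpha_1$ uniformly over $\beta$ and $F\in\mathcal F_\delta$. If a fixed $F$ satisfies (R) and has finite Fisher information, this test has the same limiting power as the UT against $\theta=\lambda_1/\sqrt n$.*

## 7 Illustrative example – size comparison

Take the sign score, errors with law $F_\kappa$, and $c_i=(i/n)^q$. By (4.9) and (6.3), the limiting null variance of the UT is
$$v^2(k_\kappa)=1+\frac{q^2}{2q+1}\left(\frac{1-\kappa}{1+q\kappa}\right)^2 .$$
Table 1 gives the resulting sizes. The first column is the largest size in Result (iii), which equals $1-\Phi\{\tau_{\alpha_1}\sqrt{2q+1}/(q+1)\}$. It tends to $1/2$ as $q\to\infty$.

**Table 1.** Limiting size of the UT at nominal level $0.05$.

| | $\kappa\downarrow0$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ | $\kappa\to\infty$ |
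|---|---|---|---|---|---|---|---|
| $q=1$ | 0.077 | 0.060 | 0.053 | 0.050 | 0.053 | 0.060 | 0.077 |
| $q=2$ | 0.110 | 0.067 | 0.054 | 0.050 | 0.053 | 0.057 | 0.067 |
| $q=4$ | 0.162 | 0.071 | 0.054 | 0.050 | 0.052 | 0.055 | 0.059 |

An infinite or zero density does not by itself invalidate the test. A density asymptotic to a multiple of $\log(1/|x|)$ at zero, such as that of a product of two independent standard normal variables, has $\gamma=\infty$ and satisfies (R). One asymptotic to a multiple of $1/\log(1/|x|)$ has $\gamma=0$ and also satisfies (R).

For Huber's score with corner $a$, we have $\mu'(0)=P(|e|<a)/a$. A fixed law can therefore violate (R) only if it puts no mass on $(-a,a)$. Result (iii) still applies, because the scale of the errors is unrestricted.

The designs in the example of Yunus and Khan (2007) all have $|c_i|\in\{0,1\}$. Then $\mu(bc_i)=c_i\mu(b)$, so $h_n(x)=x\sum c_i/\sum c_i^2$ and the UT is valid for every law. Centring the regressor does not give this protection. Let one third of the $c_i$ equal $2$ and the rest equal $-1$. Then $\bar c=0$, but $k_\kappa=(2^\kappa-2)/(2^{\kappa+1}+2)$. The limiting size of the 5% sign-score UT approaches $0.090$ as $\kappa\to\infty$, while the RT keeps its size at $\beta=0$.

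## 8 Concluding remarks

Under (A1)–(A3), the RT and the pre-test on the slope need no regularity of the error law. The UT is valid in all designs exactly when the mean score is linear at zero up to a slowly varying factor. The existence of $\gamma$ is thus unnecessary, but a condition close to it cannot be avoided.

For positive designs, unimodal errors and a concave score, the correlation that governs the classical theory of pre-testing also determines the largest size of the UT. At the suspected slope, the pre-test removes this excess. Averaging the score statistic removes it at all slopes and for all the designs considered.

The largest size of the UT for regressors of both signs, and that of the PTT away from the suspected slope, are not determined here. Estimated scale and non-identically distributed errors also remain to be treated.
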